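# A Short Convergence Proof for Source Seeking with Unicycle Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Acuaviva, Garcia de Marina and Jimenez on source seeking by a planar swarm of constant-speed unicycles. The signal has bounded first and second derivatives, vanishes at infinity, and has its maximum as its only critical point. The initial formation is non-degenerate. The theorem says that if the robots turn towards a certain ascending direction with a high enough gain, their centroid enters a prescribed neighbourhood of the source and stays there. Our proof adds a small bounded correction to the signal at the centroid and differentiates once. It needs no alignment of the headings and no bound on the heading errors near the source. The steering law is undefined at the source itself, so a solution may end by hitting it. The conclusion then holds for every continuation in which the robots share a reference angle.

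## I. Introduction

A robot swarm can locate the maximum of an unknown scalar field by comparing the readings of its members. Guarantees are harder to obtain for vehicles that cannot stop, such as fixed-wing aircraft. These keep circling the source, where the direction they should follow changes arbitrarily fast. Acuaviva, Garcia de Marina and Jimenez [1, Theorem III.4] showed that a high-gain proportional heading controller still brings the centroid of a non-degenerate planar swarm close to the source and keeps it there.

In this work, we prove their theorem, under the same hypotheses, from two short lemmas. The first fixes some constants by compactness. The second is a differential inequality for an explicit Lyapunov function. We use only calculus and the Picard–Lindelöf theorem.

The proof in [1] bounds in turn the deformation of the swarm, the norm of the ascending direction, and its rate of rotation. It then shows that the headings enter a narrow cone about that direction and that the whole cone is ascending. A Barbalat–LaSalle argument gives arrival near the source. Finally, the alignment argument is repeated each time the centroid leaves the region of small gradient. This last step needs the unwrapped heading errors to be bounded at the exit time, and a footnote proposes normalising them if they are not. Since the control is proportional to these errors, normalising them changes the control.

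Among related works, [2] treats single integrators on a compact annulus about the source, and [3] studies alignment with a varying field in three dimensions. A distributed algorithm that includes unicycles is given in [4]. Only its abstract was available to us, so our comparison is with [1].

From [1] we keep the deformation estimate, which we reprove, and the idea of bounding the rotation of the field away from the source. One function replaces the alignment, cone, invariance and re-entry arguments. It is uniformly close to the signal at the centroid, and it increases on a compact band of signal levels, however large the heading errors are. Correcting a Lyapunov function by a small term is a classical device in averaging [5], [6] and singular perturbations [7]. Our contribution is the particular correction and the resulting proof.

## II. The location problem

### A. Preliminaries and Problem Formulation

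**Definition II.1.** A *signal distribution* is a twice differentiable function $\sigma:\mathbb R^2\to(0,\infty)$ with bounded first and second derivatives that tends to $0$ at infinity, has a unique maximum point $r^*$, and satisfies $\nabla\sigma(r)\neq0$ for $r\ne r^*$.

We write $\sigma^*=\sigma(r^*)$ and fix $K,M>0$ such that the gradient and Hessian satisfy $\|\nabla\sigma\|\le K$ and $\|H_\sigma\|\le 2M$ everywhere.

A swarm $R=(r_1,\dots,r_N)$ has *centroid* $r_c=\frac1N\sum_i r_i$ and *geometry* $X=(x_1,\dots,x_N)$, where $x_i=r_i-r_c$. The geometry is *non-degenerate* if the $x_i$ span $\mathbb R^2$. The robots are unicycles with a common constant speed $u>0$:
$$
\dot r_i=u\,m_i,\qquad m_i=(\cos\alpha_i,\sin\alpha_i)^T. \tag{1}
$$
The controls are the turning rates $\dot\alpha_i$.

**Problem II.2.** Given $\epsilon>0$, choose the controls so that $\|r_c(t)-r^*\|<\epsilon$ from some finite time onwards.

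### B. The ascending direction

With $D=\max_i\|x_i\|$, the ascending direction of [1] and its *guiding field* are
$$
L_\sigma(r_c,X)=\frac1{ND^2}\sum_{i=1}^N\big(\nabla\sigma(r_c)\cdot x_i\big)x_i,
\qquad m_d=\frac{L_\sigma}{\|L_\sigma\|}.
$$
If $r_c\neq r^*$ and $X$ is non-degenerate, then, as observed in [1],
$$
\nabla\sigma(r_c)\cdot L_\sigma(r_c,X)=\frac1{ND^2}\sum_{i=1}^N\big(\nabla\sigma(r_c)\cdot x_i\big)^2>0. \tag{2}
$$
On this set of states, $m_d$ is therefore well defined and $\nabla\sigma\cdot m_d>0$. The field $m_d$ is also locally Lipschitz there, because $\nabla\sigma$ is Lipschitz.

## III. Convergence results

### A. Non-Holonomic Swarm

Let $\theta(t)\in\mathbb R$ be a continuous argument of $m_d$ along the motion, so that $m_d=(\cos\theta,\sin\theta)^T$. Represent the initial headings by real numbers in $\theta(0)+(-\pi,\pi]$. For a gain $k>0$, the closed loop is (1) together with
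$$
\dot\alpha_i=-k\delta_i,\qquad \delta_i=\alpha_i-\theta,\qquad \delta_i(0)\in(-\pi,\pi]. \tag{3}
$$
Then $\dot\delta_i=-k\delta_i-\dot\theta$. This is the system of [1, Theorem III.4], where $u,k,\delta_i,\dot\theta$ are written $u_r,k_\gamma,\delta_{i,*},\omega_d$. The errors $\delta_i$ are real numbers and are not reduced modulo $2\pi$.

The field $m_d$ is undefined when $r_c=r^*$, and no choice of gain rules this out. For example, take a radial Gaussian signal and an equilateral triangle of robots, all heading along $r^*-r_c(0)$. Then $\delta_i\equiv0$, and the centroid runs straight into the source. The next definition includes both the solutions considered in [1] and their continuations past such an instant.

**Definition III.1.** A *trajectory* is a locally absolutely continuous solution of (1) and (3), almost everywhere on an interval $[0,T)$ with $T\le\infty$. The common reference $\theta$ must be locally integrable, and must be a continuous argument of $m_d$ on each time interval on which $m_d$ is defined. At other times it is arbitrary.

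**Theorem III.2.** *Let $\sigma$ be a signal distribution, let $R(0)$ be a swarm with non-degenerate geometry, and let $\epsilon>0$. There are finite constants $\kappa,t_0>0$ such that the following hold for every gain $k\ge\kappa$ and all initial headings.*

1. *Every trajectory satisfies $\|r_c(t)-r^*\|<\epsilon$ at all times $t\ge t_0$ in its domain.*
2. *If $r_c(0)\ne r^*$, the trajectory exists and is unique either for all $t\geq 0$ or until its centroid reaches $r^*$.*

Thus the closed loop solves Problem II.2, as asserted in [1]. In addition, the time $t_0$ depends on neither the gain nor the initial headings.

### B. The Lyapunov function

Let $E$ be the counterclockwise rotation by $\pi/2$, and write $g=\nabla\sigma(r_c)$. The proof, given in the Appendix, uses
$$
V=\sigma(r_c)-\frac{u}{kN}\sum_{i=1}^N B_i,
\qquad
B_i=\frac{\delta_i}{1+\delta_i^2}\;g\cdot Em_i+3K\arctan|\delta_i|. \tag{4}
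$$

To motivate this choice, consider a robot with a large error. It spins about its centre of curvature $r_i-\frac{u}{k\delta_i}Em_i$, a standard variable for constant-speed vehicles [8]. To first order, the first term of $B_i$ replaces the robot by this centre, which removes the oscillation of the signal. The second term rewards the decay of $|\delta_i|$, and so pays for the drift of the centre. The picture is that of the Tait–Kneser theorem, by which a curve of monotone, non-vanishing curvature has nested osculating circles [9]. We do not use that theorem in the proof.

## IV. Conclusions

We have proved the unicycle convergence theorem of [1] with one Lyapunov function. The same inequality gives both arrival near the source and confinement afterwards. Because the correction is bounded in the heading errors, their winding near the source never has to be estimated. Like the original theorem, the result concerns the exact direction $L_\sigma$, rather than its approximation from point measurements.

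## V. Appendix

Here we prove Theorem III.2. Since $\sigma$ vanishes at infinity and has a unique maximum point, its supremum over $\{\|r-r^*\|\ge\epsilon\}$ is less than $\sigma^*$. We can therefore fix $\eta>0$ such that
$$
4\eta\le\sigma(r_c(0))
\qquad\text{and}\qquad
\sigma(r)>\sigma^*-3\eta\ \Longrightarrow\ \|r-r^*\|<\epsilon. \tag{5}
$$
The band
$$
S=\{r\in\mathbb R^2:\ \eta\le\sigma(r)\le\sigma^*-\eta\}
$$
is compact and does not contain $r^*$. Non-degeneracy is an open condition, so we can also fix a compact neighbourhood $F$ of $X(0)$ consisting of non-degenerate geometries.

**Lemma V.1.** *There are $\kappa_0,c,\Omega>0$, independent of the gain and the initial headings, such that every trajectory with $k\ge\kappa_0$ has $X(t)\in F$ at all times. Moreover, on any time interval on which $r_c\in S$, we have $g\cdot m_d\ge 2c$, and $\theta$ is $\Omega$-Lipschitz.*

*Proof.* We start with the deformation estimate of [1]. By (3), $\frac{d}{dt}(\alpha_i-\alpha_j)=-k(\alpha_i-\alpha_j)$, so $\|m_i-m_j\|\le|\alpha_i-\alpha_j|\le2\pi e^{-kt}$. Integrating $\dot x_i=\frac uN\sum_j(m_i-m_j)$ gives
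$$
\|x_i(t)-x_i(0)\|\le 2\pi u/k .
$$
Hence $X(t)\in F$ at all times, provided $k\geq\kappa_0$ with $\kappa_0$ large enough.

On the compact set $S\times F$, the continuous function $\nabla\sigma\cdot m_d$ is positive by (2), so it has a minimum $2c>0$. The locally Lipschitz map $m_d$ is Lipschitz on the same set. For every gain we have $\|\dot r_c\|\le u$ and $\|\dot x_i\|\le2u$. Thus, while $r_c\in S$, the vector $m_d$ moves on the unit circle with speed at most a constant $\Omega$ independent of the gain and the headings. This speed is $|\dot\theta|$. ∎

From now on, assume that
$$
k\ge\kappa:=\max\Big\{\kappa_0,\ \Omega,\ \frac{2Mu}{K},\ \frac{4K\Omega}{c},\ \frac{6Ku}{\eta}\Big\}.
$$

**Lemma V.2.** *The function (4) satisfies $|V-\sigma(r_c)|<\eta$. On any compact time interval on which $r_c\in S$, it is Lipschitz and, almost everywhere,*
$$
\dot V\ \ge\ \frac{uc}{N}\sum_{i=1}^N\frac1{1+\delta_i^2}\ >\ 0. \tag{6}
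$$

*Proof.* The first claim follows from $|B_i|\le K/2+3\pi K/2<6K$ and $k\ge 6Ku/\eta$.

For the second, fix a robot and drop its index. On the given interval $g$, $m$ and $\delta$ are Lipschitz, and hence so is $B$. Since $\dot m=-k\delta\, Em$ and $\dot\delta=-k\delta-\dot\theta$, we have almost everywhere
$$
\begin{aligned}
\tfrac{d}{dt}(Em)&=k\delta\, m, &\qquad \|\dot g\|&\le2Mu\le kK,\\
|\dot\delta|&\le k|\delta|+\Omega, &\qquad \tfrac{d}{dt}|\delta|&\le-k|\delta|+\Omega .
\end{aligned} \tag{7}
$$
Differentiating $B$ and bounding it term by term gives
$$
\begin{aligned}
(1+\delta^2)\dot B
&=k\delta^2\,g\cdot m+\delta\,\dot g\cdot Em+\frac{1-\delta^2}{1+\delta^2}\,\dot\delta\;g\cdot Em+3K\tfrac{d}{dt}|\delta|\\
&\le k\delta^2\,g\cdot m+kK|\delta|+K(k|\delta|+\Omega)+3K(-k|\delta|+\Omega)\\
&=k\delta^2\,g\cdot m-kK|\delta|+4K\Omega .
\end{aligned}
$$
Rearranging, and using $\|m-m_d\|\le|\delta|$, we obtain
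$$
(1+\delta^2)\Big(g\cdot m-\frac{\dot B}{k}\Big)
\ \ge\ g\cdot m+K|\delta|-\frac{4K\Omega}{k}
\ \ge\ g\cdot m_d-c\ \ge\ c .
$$
Since $\dot V=\frac uN\sum_i\big(g\cdot m_i-\dot B_i/k\big)$, this proves (6). ∎

*Proof of Theorem III.2.* Write $h(t)=\sigma(r_c(t))$. If $r_c\in S$ throughout $[s,t]$, Lemma V.2 gives
$$
h(t)>V(t)-\eta\ge V(s)-\eta>h(s)-2\eta .
$$
So the continuous function $h$ can never descend from the top to the bottom of a subinterval of $[\eta,\sigma^*-\eta]$ of length $2\eta$. We apply this to $[\eta,3\eta]$ and to $[\sigma^*-3\eta,\sigma^*-\eta]$, and use (5):

- Since $h(0)\ge4\eta$, we have $h>\eta$ at all times.
- Once $h\ge\sigma^*-\eta$, we have $h>\sigma^*-3\eta$, and hence $\|r_c-r^*\|<\epsilon$, at all later times.

Suppose now that $h<\sigma^*-\eta$ throughout $[0,t]$. Then $r_c\in S$ on this interval. The last inequality of (7), with $k\ge\Omega$ and $|\delta_i(0)|\le\pi$, keeps $|\delta_i|\le\pi$ there. Also $V(0)>0$ and $V(t)<h(t)+\eta<\sigma^*$. Integrating (6) gives
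$$
\frac{uc\,t}{1+\pi^2}\le V(t)-V(0)<\sigma^* .
$$
Therefore every trajectory defined at $t_0=(1+\pi^2)\sigma^*/(uc)$ has $h\ge\sigma^*-\eta$ at some time in $[0,t_0]$. This proves part 1.

Part 2 is the usual continuation argument. Where $m_d$ is defined, each local branch of its argument is a locally Lipschitz function of $R$. The Picard–Lindelöf theorem thus gives a unique maximal solution within that set. Suppose it ends at a finite time. The positions converge, because the speeds are bounded, and the limiting geometry lies in $F$. If the limiting centroid were not $r^*$, then $m_d$, and hence $\theta$, would converge. So would the $\alpha_i$, by the linear equations (3), and the solution could be extended. Hence the centroid reaches $r^*$. ∎

**Remark V.3.** The proof of part 1 uses the relation between $\theta$ and $m_d$ only while $r_c\in S$. Near the source, any common reference will do. For example, take any $\rho>0$ so small that $\sigma>\sigma^*-\eta$ within distance $2\rho$ of $r^*$. Hold $\theta$ constant once the centroid is within $\rho$ of the source, and resume tracking an argument of $m_d$ when the distance returns to $2\rho$. Successive switches are at least $\rho/u$ apart. The motion is then defined for all $t\ge0$, even when the unmodified solution would hit the source, and part 1 holds with the same $\kappa$ and $t_0$.
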